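\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\Po}{\mathrm{Po}}
\newcommand{\opt}{\mathrm{opt}}

\title{Limits of hierarchical cycle-tree packing for $K$-core attack\\ on random regular graphs with $K$ close to a large degree}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A $K$-core attack is a set of vertices whose deletion leaves no subgraph of minimum degree $K$. Zhou and Zhou encoded such attacks as packings of cycle-trees in $H$ layers, and reported that three or four layers work well. We determine the minimum energy density $\rho_H$ of their model on large random $D$-regular graphs, to leading order as $D\to\infty$ with $r=D-K+1\ge2$ fixed. We prove that $\rho_1\sim c_r/D$ and $\rho_2\sim y_rD^{-r/(r-1)}$, and that for each fixed $H\ge3$
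\[
\rho_H\sim\frac{(r-1)^2}{r}\,y_r\,D^{-r/(r-1)}\,\frac{\ln^{(H-1)}D}{\ln D},
\]
where $\ln^{(k)}$ is the $k$-fold logarithm. The constant $c_r$ solves an explicit equation, and $y_r$ is set by the long paths of a sparse Erd\H{o}s--R\'enyi graph. In this regime no fixed number of layers stays within a constant factor of the optimal attack: $\log^*D-O(1)$ layers are necessary and sufficient. Allowing arbitrary orientations of the cycle-trees lowers $y_r$ to an explicit value but changes none of these orders.
\end{abstract}

\section{Introduction}

The $K$-core of a graph is what remains when vertices of degree less than $K$ are pruned for as long as possible. An attack set is a set of vertices, called seeds, after whose deletion the pruning consumes the whole graph. In a $D$-regular graph a vertex is pruned once $r=D-K+1$ of its neighbors are gone. Attack sets are then the contagious sets of $r$-neighbor bootstrap percolation~\cite{CLR}.

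The statistical physics approach to minimum attack sets replaces the dynamics by a static model with local constraints. The propagation model~\cite{ABDZ,GS} records the pruning time of each vertex, up to a deadline $T$. The cycle-tree model~\cite{Zhou} merges many time steps into one layer of trees and cycle-trees. Zhou and Zhou~\cite{ZZ} stacked $H$ such layers. Their replica-symmetric prediction for the minimum energy converges much faster in $H$ than that of the propagation model does in $T$. Their algorithm {\tt hCTGA}, usually run with $H=3$, improves on the weak-neighbor heuristic~\cite{SPZ}.

These findings leave open how much is lost by keeping only a few layers. Table~1 of Ref.~\cite{ZZ} suggests where to look. At each degree $D\geq4$, the ratio of the {\tt hCTGA} result to the predicted optimum is largest at $K=D-1$, and it grows from $1.55$ at $D=4$ to $2.4$ at $D=7$. We therefore fix $r$ and let $D$ grow.

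Much is known in this regime when the number of layers is unrestricted. On Erd\H{o}s--R\'enyi graphs of mean degree $D$, random seeds need a density of order $u=D^{-r/(r-1)}$~\cite{JLTV}. For $r=2$, Coja-Oghlan, Feige, Krivelevich and Reichman~\cite{CFKR} achieved $O(u\ln\ln D/\ln D)$ by placing seeds in large clusters of vertices that lack only one deleted neighbor. Feige, Krivelevich and Reichman~\cite{FKR} iterated this idea over about $\log\log D$ rounds and showed that the optimum has order $u/\ln D$. Angel and Kolesnik~\cite{AK} sharpened the constant in the lower bound. We know of no earlier rigorous result on the dependence on $H$ in this regime.

The present work finds the leading asymptotics of the minimum energy for every fixed $H$, and its order uniformly in $H$. Two layers already do better than any fixed number of time steps. Three layers still miss the optimum by a factor of order $\ln\ln D$, and each further layer replaces this factor by its logarithm. We also solve a relaxed model in which the cycle-trees may be oriented arbitrarily, and find that it gains only a constant factor. Our treatment of the lower layers refines the cluster seeding and subgraph counting of Refs.~\cite{CFKR,FKR} until their leading constants agree. The two highest layers need different arguments.

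Section~\ref{sec:model} defines the models and the constants. Section~\ref{sec:results} states the results, and Section~\ref{sec:concl} discusses their scope. The proofs, which make no use of the cavity method, are in Appendices~\ref{app:factor}--\ref{app:finish}.

\section{Model and threshold constants}\label{sec:model}

Let $G$ be a $D$-regular graph on a set $V$ of $N$ vertices. Partition $V$ into possibly empty layers $V_0,\dots,V_H$, and write $U_h=V_0\cup\dots\cup V_h$. The vertices of $V_0$ are the seeds. Some edges inside the layers $V_1,\dots,V_H$ carry an arrow, in one direction only. If $w$ points to $v$, then $w$ is a \emph{driver} of $v$. The \emph{supports} of a vertex $v\in V_h$, $h\ge1$, are its drivers and its neighbors in $U_{h-1}$. We require that every non-seed vertex has at least $r$ supports.

The energy density is $|V_0|/N$. We minimize it under three different rules for the arrows.
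\begin{enumerate}
\item[(a)] In an \emph{ordinary packing} each vertex has at most one outgoing arrow. The minimum is $\rho_H$.
\item[(b)] In a \emph{free packing} each connected component formed by the arrows is a tree or has exactly one cycle, and the directions are arbitrary. The minimum is $\tilde\rho_H$.
\item[(c)] In the \emph{propagation model} there are no arrows. The minimum with $T$ layers is $\tau_T$.
\end{enumerate}
Appendix~\ref{app:factor} checks that $\rho_H$ is the minimum energy density defined by the constraint factors of Ref.~\cite{ZZ}. Free packings also have a local description: keep the pointers of an ordinary packing, and attach to each a bit saying which end supports the other.

Clearly $\tilde\rho_H\le\rho_H\le\tau_H$, and the optimal attack has density $\rho_\opt=\tau_N$. The seeds of a free packing, together with one vertex from each cycle of arrows, form an attack set. A random regular graph has few short cycles, and hence only $o(N)$ disjoint cycles, so this correction is negligible.

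Two constants enter the results. The function
\begin{equation}
g(c)=\mathbb E\,(r-\Po(c))^+ ,
\end{equation}
where $\Po(c)$ is a Poisson variable of mean $c$, decreases strictly from $r$ to $0$. Let $c_r$ be the root of $g(c)=1$. Since $g(c)>r-c$ for $c>0$, we have $c_r>r-1$.

For a graph $F$ and an integer $M\ge1$ put
\begin{equation}
\Phi_M(F)=\max_P\,\bigl[e(P)-M\,\mathrm{ends}(P)\bigr].
\end{equation}
Here $P$ runs over the subgraphs of maximum degree at most two, $e(P)$ counts edges, and $\mathrm{ends}(P)$ counts vertices of degree one. For the Erd\H{o}s--R\'enyi graph $G(n,\lambda/n)$, the ratio $\Phi_M/n$ has a limit $\varphi_M(\lambda)$ in probability (Appendix~\ref{app:tools}). The function $\varphi=\inf_M\varphi_M$ measures the fraction of vertices that long disjoint paths can cover. Define
\begin{equation}\label{eq:constants}
\begin{aligned}
\lambda_r&=\inf\{\lambda:\lambda\varphi(\lambda)>c_r\}, &\qquad y_r&=\bigl((r-1)!\,\lambda_r\bigr)^{1/(r-1)},\\
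\tilde\lambda_r&=\frac{c_r}{1-e^{-c_r}}, & \tilde y_r&=\bigl((r-1)!\,\tilde\lambda_r\bigr)^{1/(r-1)}.
\end{aligned}
\end{equation}
We show in Appendix~\ref{app:tools} that $1<\tilde y_r<y_r<\infty$. For $r=2$ one has $c_2\approx1.146$, $\tilde y_2\approx1.680$ and $y_2>2.14$.

\section{Results}\label{sec:results}

From now on $r\ge2$ is fixed and $G$ is a uniformly random simple $D$-regular graph. The abbreviation \emph{whp} means with probability tending to one as $N\to\infty$ at fixed $D$, with $DN$ even. Put
\[
u=D^{-r/(r-1)},\qquad L_1=\ln D,\qquad L_{k+1}=\max\{1,\ln L_k\},
\]
and let $\log^*D$ be the least $k$ with $L_k=1$. We often use the identities $(Du)^r=u$ and $(Du)^{r-1}=1/D$.

\subsection{Minimum energy on regular random graphs}

\begin{theorem}\label{thm:main}
For every $r\ge2$ and $\eta>0$ there is a constant $C$ such that, for each $D\ge C$ and $K=D-r+1$, whp
\begin{align}
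\rho_1&=(1\pm\eta)\,c_r/D,\label{eq:one}\\
\rho_2&=(1\pm\eta)\,y_r\,u,\label{eq:two}\\
\rho_H&=(1\pm\eta)\,\frac{(r-1)^2}{r}\,y_r\,u\,\frac{L_{H-1}}{L_1}
\qquad\text{for all $H\ge3$ with $L_{H-1}\ge C$.}\label{eq:three}
\end{align}
The same statements hold for $\tilde\rho_H$, with $\tilde y_r$ in place of $y_r$.
\end{theorem}

For example, at $K=D-1$ the first four minimum energy densities are asymptotic to
\[
\frac{c_2}{D},\qquad \frac{y_2}{D^2},\qquad \frac{y_2\ln\ln D}{2D^2\ln D},\qquad \frac{y_2\ln\ln\ln D}{2D^2\ln D}.
\]
For $K=D-1$, fixed $H\ge2$ and large $D$, free orientation saves more than one fifth of the seeds.

The proof reads a packing from the top down. The highest layer has at most one arrow per vertex, which forces $U_{H-1}$ to have density at least about $c_r/D$. The next layer consists essentially of long paths among the vertices with $r-1$ lower neighbors. These paths cover enough vertices only when $U_{H-2}$ has density at least about $y_ru$. A careful choice of seeds cannot improve either step, because sets this sparse carry too little entropy. It does help in the remaining $H-2$ layers, where a balance between entropy and large deviations produces the iterated logarithm.

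\subsection{Comparison with the optimal attack and the propagation model}

\begin{theorem}\label{thm:ratio}
For every $r\ge2$ there is a constant $C$ such that, for each $D\ge C$ and $K=D-r+1$, whp $u/(CL_1)\le\rho_\opt\le Cu/L_1$ and
\begin{equation}
\frac{L_{H-1}}{C}\le\frac{\tilde\rho_H}{\rho_\opt}\le\frac{\rho_H}{\rho_\opt}\le C\,L_{H-1}
\qquad\text{for all }H\ge2 .
\end{equation}
\end{theorem}

Thus either packing model stays within a bounded factor of the optimum as $D\to\infty$ if and only if $H\ge\log^*D-O(1)$. The order of $\rho_\opt$ is the regular-graph counterpart of the result of Ref.~\cite{FKR}. The new content is the dependence on $H$.

The propagation model converges far more slowly.

\begin{proposition}\label{prop:time}
For every $r\ge2$ there is a constant $C$ such that, for each $D\ge C$ and $K=D-r+1$, whp
\[
\tau_T\ge u^{1-r^{-T}}/C\ge u\,(\ln D)^{r/(r-1)}/C\qquad\text{for }1\le T\le\log_r(L_1/L_2).
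\]
\end{proposition}

For $r=2$ the exponent matches the upper bound for graphs of large girth in Ref.~\cite{CFKR}. By Eq.~\eqref{eq:two}, two cycle-tree layers beat every deadline in this range by a factor that diverges with $D$. For fixed $T$ the factor is at least a positive power of $D$.

\section{Conclusion and discussion}\label{sec:concl}

For large $D$ and fixed $r$, our results confirm the advantage of cycle-tree layers over time steps that was observed in Ref.~\cite{ZZ}. They also show that the saturation after a few layers is not uniform in the degree. Other tree-like patterns cannot remove this limitation. If the dependencies inside each layer become a forest after $o(N)$ vertices are made seeds, the configuration becomes a free packing, and our lower bounds apply.

The theorems are asymptotic in $D$ and give no numerical values at $D\le7$. We also give no closed form for $y_r$, although $\tilde y_r$ is explicit.

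The lower bounds concern the ground states of the model. They do not bound the output of {\tt hCTGA}, which prunes the graph after each decimation step and can therefore leave the class of $H$-layer packings. This already happens at $D=4$, $K=3$. There the number of edges leaving $U_h$ cannot increase with $h$, and $V_h$ has at least $|V_h|$ edges to lower layers. Hence $|V_h|\le4|V_0|$ and $\rho_3\ge1/13>0.076$, whereas {\tt hCTGA} reaches $0.0718$ with $H=3$. It would be interesting to know whether decimation with a bounded number of layers recovers the whole factor $L_{H-1}$.

\section{Appendix}

In the proofs $D$ is sufficiently large, and $o(1)$ refers to $D\to\infty$. Constants may depend on $r$ and on parameters declared fixed, but not on $D$, $H$ or $N$. We omit rounding in set sizes proportional to $N$.

\subsection{The constraint factors}\label{app:factor}

Call a non-seed vertex without an outgoing arrow a root. Besides the support condition, the constraint factors in the appendix of Ref.~\cite{ZZ} impose two rules:
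\begin{enumerate}
\item[(i)] All same-layer neighbors of a root point to it.
\item[(ii)] A vertex of $V_h$, $h\ge2$, has at least $K$ neighbors that lie in layers $\ge h$ or are non-roots of layer $h-1$.
\end{enumerate}
These rules do not change the minimum energy. Among the ordinary packings with given seeds, first minimize the sum of the layer indices and then maximize the number of arrows. If (i) fails, an arrow can be added.

If (ii) fails at $v$, then at least $r$ neighbors of $v$ lie in $U_{h-2}$ or are roots of layer $h-1$. Erase the arrows at $v$, move $v$ to layer $h-1$, and let those roots point to it. Then $v$ has $r$ supports, and its former target has traded a driver for a lower neighbor. No other vertex loses a support. This contradicts minimality.

The main text of Ref.~\cite{ZZ} words rule (ii) differently, leaving drivers out of the count. We follow the constraint factors, since they define the partition function. Our lower bounds hold under either reading.

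\subsection{Standard tools and the function $\varphi$}\label{app:tools}

We use the following facts about random regular graphs of fixed degree. See Ref.~\cite{Wormald} for the first three.
\begin{enumerate}
\item[(F1)] A property that holds whp in the configuration model holds whp for the uniform simple graph.
\item[(F2)] Color the vertices, with converging color densities, independently of a random $d$-regular graph. The statistics of bounded neighborhoods then converge in probability to those of the $d$-regular tree with independent colors.
\item[(F3)] Let $D=\sum_i d_i$, with $d_i\ge3$ and $d_iN$ even. Independent random $d_i$-regular graphs are edge-disjoint with probability bounded away from zero. Conditioned on this event, their union has the same whp properties as $G$.
\item[(F4)] By Friedman's theorem~\cite{Friedman} and the expander mixing lemma, whp all $A,A'\subseteq V$ satisfy $\bigl|e(A,A')-D|A||A'|/N\bigr|\le2\sqrt{D|A||A'|}$, where $e(A,A')$ counts ordered adjacent pairs.
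\end{enumerate}

Let $\mathcal T_\lambda$ be the Galton--Watson tree with offspring law $\Po(\lambda)$, and let $\zeta(\lambda)$ be its survival probability. The next lemma combines a Tutte-type gadget with the local improvement method of Nguyen and Onak~\cite{NO}. A weighted matching representation is also used for longest cycles in Ref.~\cite{cycles}. We claim no novelty for the lemma.

\begin{lemma}\label{lem:local}
There is a number $\varphi_M(\lambda)$ such that $\Phi_M(F_n)/|V(F_n)|\to\varphi_M(\lambda)$ for every sequence of finite graphs $F_n$ converging locally to $\mathcal T_\lambda$.
\end{lemma}

\begin{proof}
Changing the edges at one vertex changes $\Phi_M$ by at most $2M+2$, so we may truncate to bounded degree.

Replace each vertex $v$ by two adjacent copies. Replace each edge $e=vw$ by two adjacent nodes $e_v,e_w$, and join $e_v$ to both copies of $v$ by \emph{cross edges}. Give a matching a score of $1/2$ per cross edge, $-M$ per uncovered copy, and $-(M+1)$ per uncovered node $e_v$. An optimal matching covers every $e_v$, since otherwise inserting $e_ve_w$, and dropping a cross edge if necessary, raises the score. Its cross edges then describe a subgraph $P$ of maximum degree at most two, with one uncovered copy per end. Every such $P$ can be represented in this way, so the optimal score is $\Phi_M$. Up to a linear function of the numbers of vertices and edges, the score is a matching weight with bounded positive half-integer edge weights.

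It remains to approximate the maximum weight locally in a bounded-degree graph on $n$ vertices. Suppose a matching is at least $\delta n$ short of an optimal one. Deleting $O(n/k)$ edges from the latter cuts their symmetric difference into pieces of size $O(k)$. For large $k$, exchanging any one of $\Omega(n)$ of these pieces gains at least $1/2$. So $\Omega(n)$ balls of radius $R=O(k)$ admit an improvement.

In one round, mark each vertex with probability $1/2$. Each marked vertex with no other mark within distance $2R+2$ makes a best improvement in its ball, breaking ties at random. The expected gain is $\Omega(n)$ whenever the deficit is at least $\delta n$. Starting from the empty matching, a bounded number of rounds therefore brings the expected deficit below $2\delta n$. The resulting expected weight per vertex depends only on the statistics of bounded neighborhoods.
\end{proof}

The function $\varphi$ is nondecreasing. It tends to $1$, because $G(n,\lambda/n)$ has an almost spanning path for large $\lambda$~\cite{AKS}. Thus $\lambda_r<\infty$. Since $\lambda\varphi(\lambda)$ increases strictly where it is positive,
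\begin{equation}\label{eq:cross}
\lambda\varphi(\lambda)<c_r\ \text{ for }\lambda<\lambda_r,\qquad \lambda\varphi(\lambda)>c_r\ \text{ for }\lambda>\lambda_r .
\end{equation}
The equation $\zeta=1-e^{-\lambda\zeta}$ gives the same statements for $\zeta$ and $\tilde\lambda_r$.

Apart from at most $M\,\mathrm{ends}(P)$ vertices and those on short cycles, each non-isolated vertex of $P$ is the midpoint of a path of length $2M$. Letting $M\to\infty$ gives $\varphi(\lambda)\le\mathbb P(\Po(\lambda\zeta)\ge2)$. This bound is continuous in $\lambda$, and it is less than $\zeta$ when $\lambda>1$. Hence $\lambda_r>\tilde\lambda_r>1$. At $\lambda\zeta=1.78$ we have $\lambda>2.14$ and $\lambda\varphi(\lambda)<1.14<c_2$, so $y_2>2.14$.

\subsection{Neighbor counts for all small sets}

Write $d_A(v)$ for the number of neighbors of $v$ in $A$. Let $Z_j(A)$ be the number of $v\notin A$ with $d_A(v)\ge j$. Note that $|A|+Z_j(A)$ is nondecreasing in $A$.

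\begin{lemma}\label{lem:counts}
Fix $c,\delta>0$. There is a constant $C$ such that whp:
\begin{enumerate}
\item[(i)] every set $U$ of size $cN/D$ satisfies $\bigl|\sum_v(r-d_U(v))^+-g(c)N\bigr|\le\delta N$;
\item[(ii)] every set $A$ of size $xN\ge uN$ satisfies, for $j\in\{r-1,r\}$,
\[
Z_j(A)\le\bigl[(1+\delta)(Dx)^j/j!+Cx\ln D\bigr]N .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
We work in the configuration model. For fixed $U$ the sum in (i) has mean $(g(c)+o(1))N$. It is determined by the partners of the $cN$ half-edges of $U$, and switching two pairs changes it by at most $4$. Azuma's inequality bounds the failure probability by $e^{-\Omega(N)}$. There are only $e^{O(N\ln D/D)}$ sets $U$.

For (ii), fix $A$ and $k$ vertices outside it. Choose $j$ half-edges at each of them and expose their partners in turn. This shows that all $k$ vertices are counted by $Z=Z_j(A)$ with probability at most $q^k$, where
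\[
q=\frac{(Dx)^j}{j!}\,(1-2j/D)^{-j}.
\]
Hence $\mathbb E(1+t)^Z=\sum_kt^k\,\mathbb E\binom Zk\le e^{tqN}$ for $t>0$. By Markov's inequality, $Z$ exceeds $(tq+4x\ln D)N/\ln(1+t)$ with probability at most $D^{-4xN}$. There are at most $(e/x)^{xN}\le D^{3xN}$ sets of size $xN$. Choose $t$ with $t/\ln(1+t)<1+\delta$ and sum over the sizes.
\end{proof}

\subsection{Lower bounds}

\begin{lemma}[Highest layer]\label{lem:topL}
Fix $0<c<c_r$. Whp every free packing has $|U_{H-1}|>cN/D$.
\end{lemma}

\begin{proof}
Otherwise enlarge $U_{H-1}$ to a set $U$ of size $cN/D$. Layer $H$ needs at least $\sum_{v\notin U}(r-d_U(v))^+$ arrows. Since $g(c)>1$, Lemma~\ref{lem:counts}(i) shows that this exceeds $N$. But a layer has no more arrows than vertices.
\end{proof}

\begin{lemma}[Second-highest layer]\label{lem:secondL}
Fix $1<y<y_r$. There is $c<c_r$ such that whp, in every ordinary packing and for every $h\ge1$,
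\[
|U_{h-1}|\le yuN\quad\Longrightarrow\quad|U_h|\le cN/D .
\]
The same holds for free packings if $1<y<\tilde y_r$.
\end{lemma}

\begin{proof}
Choose $y^{r-1}/(r-1)!<\lambda'<\lambda$, with $\lambda<\lambda_r$ in the ordinary case and $\lambda<\tilde\lambda_r$ in the free case. Put $n=\lambda'N/D$. For a set $A$, let $W(A)=\{v\notin A:d_A(v)\ge r-1\}$.

\emph{Most vertices have one driver.} Let $A=U_{h-1}$. Erase surplus arrows so that each $v\in V_h$ has exactly $(r-d_A(v))^+$ drivers. Let $X\subseteq W(A)$ consist of the vertices of $V_h$ with exactly one driver, and let $E=V_h\setminus X$. At most $Z_r(A)$ vertices of $V_h$ have no driver. No more than that many have two or more, because there are at most $|V_h|$ arrows. Lemma~\ref{lem:counts}(ii), applied to a superset of $A$ of size $yuN$, gives
\[
|E|\le m:=C'uN\ln D=o(n),\qquad |W(A)\cup E|\le n .
\]

\emph{Comparison with $G(n,\lambda/n)$.} Now fix arbitrary disjoint sets $A,E$ with $|A|\le yuN$ and $|E|\le m$. Condition on the edges of $G$ meeting $A$, and suppose that $W^+=W(A)\cup E$ has at most $n$ vertices. Let $F=G[W^+]$.

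For $v,w\in W^+$, condition also on the status of all other pairs in $W^+$. If $vw$ is present, choose an ordered edge $pq$ whose ends are outside $A\cup W^+$ and are not adjacent to $v$ or $w$. Replace $vw,pq$ by $vp,wq$. This preserves the conditioning. There are at least $DN-2D(|A|+n+2D)$ choices, and each resulting graph arises in at most $D^2$ ways. The conditional probability of $vw$ is therefore at most $(1+o(1))D/N\le\lambda/n$. So $F$ can be coupled as a subgraph of $G(n,\lambda/n)$.

Let $\Psi_k(F)$ count the vertices that are not in tree components of order at most $k$. Both $\Phi_M$ and $\Psi_k$ are monotone under adding edges. Given $\delta>0$, take $M$ and $k$ large. Then, except with probability $e^{-\Omega(n)}$,
\begin{equation}\label{eq:dom}
\Phi_M(F)\le(\varphi(\lambda)+\delta)n,\qquad \Psi_k(F)\le(\zeta(\lambda)+\delta)n .
\end{equation}
Indeed, the means in $G(n,\lambda/n)$ follow from local convergence. Concentration of $\Phi_M$ follows by vertex exposure. For $\Psi_k$, generate the graph from a Poisson number of independent uniform edges, each of which changes $\Psi_k$ by at most $2k$. There are $\exp(O(uN\ln^2D))=e^{o(n)}$ pairs $(A,E)$, so whp \eqref{eq:dom} holds for every pair with $|W^+|\le n$.

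\emph{Size of the layer.} In an ordinary packing, the arrows inside $X$ form a graph of maximum degree at most two. It has at least $|X|-m$ edges, and hence at most $2m$ ends. Thus $|X|\le\Phi_M(F)+(2M+1)m$.

In a free packing, follow drivers backwards from a vertex of $X$. This walk never reverses a step, so inside a tree component of $F$ it must reach $E$. Thus $|X|\le\Psi_k(F)+km$.

In both cases $|U_h|=|X|+o(n)$. The claim follows from \eqref{eq:dom} and from \eqref{eq:cross} or its analogue for $\zeta$, once $\delta$ is small.
\end{proof}

For the lower layers write $a_h=|U_h|/(uN)$. We have $a_0>0$, since without seeds the lowest nonempty layer would need more arrows than vertices.

\begin{lemma}[Lower layers]\label{lem:lowL}
Fix $Y\ge1$. There is a constant $C$ such that whp every free packing, with any number of layers, satisfies $a_0\ge1/(C\ln D)$ and
\begin{equation}\label{eq:step}
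(r-1)\bigl(\min\{a_h,Y\}-a_{h-1}\bigr)\ln\frac1{a_{h-1}}\le a_0\ln\frac1u+C
\qquad\text{whenever }a_{h-1}\le1 .
\end{equation}
\end{lemma}

\begin{proof}
Order the vertices layer by layer, and within a layer one arrow component at a time. Each component can be ordered so that at most one of its arrows points backwards. An initial segment of this order then misses at most one support of its vertices in total.

A \emph{witness} consists of sets $S\subseteq A\neq\emptyset$, a set $X$ disjoint from $A$, and a list of $r$ neighbors for each vertex of $(A\setminus S)\cup X$, subject to the following conditions:
\begin{itemize}
\item at most one entry is left blank, and the others use distinct edges;
\item the entries for $A\setminus S$ lie in $A$;
\item the entries for $X$ lie in $A\cup X$, and at most $|X|$ of them lie in $X$.
\end{itemize}
Let $S,A,X$ have sizes $suN,auN,xuN$, with $a\le1$ and $x\le Y$. In the configuration model, $k\le DN/4$ given pairs are all edges with probability at most $(2D/N)^k$. An entry in $A$ thus contributes a factor $2aDu$ to the first moment, and an entry in $X$ at most $2YDu$. There are at most $2^{|A|}$ choices of $S$, and at most $2^{r|X|}$ ways to decide which entries lie in $X$. Up to a factor polynomial in $N$, which accounts for the blank, the expected number of witnesses is at most
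\[
\Bigl(\frac{2e}{au}\Bigr)^{|A|}(2aDu)^{r(|A|-|S|)}\Bigl(\frac e{xu}\Bigr)^{|X|}\bigl[2^r(2Du)^ra^{r-1}Y\bigr]^{|X|}=e^{uNJ}.
\]
Since $(Du)^r=u$, the exponent is
\begin{equation}
J=a\ln(2^{r+1}ea^{r-1})+rs\ln\frac1{2a}+x\ln\frac{4^reY}{x}+s\ln\frac1u-(r-1)x\ln\frac1a .
\end{equation}
There are polynomially many choices of sizes. So for any fixed $\delta>0$, whp there is no witness with $J\le-\delta$.

The first three terms of $J$ are bounded above by a constant, because $s\le a\le1$. Take $S=V_0$, $A=U_{h-1}$, and let $X$ be the initial segment of $V_h$ with $x=\min\{a_h,Y\}-a_{h-1}$. A violation of \eqref{eq:step} with large $C$ would give a witness with $J\le-1$.

Finally, fix $a$ by $2^{r+1}ea^{r-1}=e^{-1}$. If $a_0<1/(C\ln D)$, take $S=V_0$, $X=\emptyset$, and let $A$ be the initial segment of size $auN$. For large $C$ this is a witness with $J\le-a/2$.
\end{proof}

\begin{proof}[Proof of the lower bounds in Theorem~\ref{thm:main}]
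Lemma~\ref{lem:topL} settles $H=1$. Fix $1<y'<y<y_r$, using $\tilde y_r$ in the free case. For $H\ge2$, Lemmas~\ref{lem:topL} and~\ref{lem:secondL} give
\begin{equation}\label{eq:need}
a_{H-2}>y ,
\end{equation}
which settles $H=2$.

Let $h=H-2\ge1$, and let $L=L_{h+1}$ exceed a large constant. Suppose that $a_0\ln(1/u)\le(r-1)y'L$. Then $a_0\le L^2/L_1$. Assume inductively that $a_{i-1}\le L^2/L_i$ for some $1\le i\le h$. Since $L_i=e^{L_{i+1}}$ and $L_{i+1}\ge L$, we have
\[
a_{i-1}\le\frac1{L_{i+1}},\qquad \ln\frac1{a_{i-1}}\ge\Bigl(1-\frac{2\ln L}L\Bigr)L_{i+1}.
\]
Inequality \eqref{eq:step} with $Y=y$ now yields
\[
\min\{a_i,y\}\le\frac1{L_{i+1}}\Bigl(1+\frac{y'L+C}{1-2(\ln L)/L}\Bigr)<\frac{yL}{L_{i+1}}\le y .
\]
Hence $a_i<yL/L_{i+1}\le L^2/L_{i+1}$, and the induction continues. At $i=h$ it gives $a_h<y$, contrary to \eqref{eq:need}.

So $a_0\ln(1/u)>(r-1)y'L_{H-1}$. Since $\ln(1/u)=rL_1/(r-1)$, taking $y'$ close to $y_r$ (or $\tilde y_r$) gives the lower bound in \eqref{eq:three}.
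\end{proof}

\subsection{Construction of the layers}

We build a packing from the bottom up. Extra seeds may be declared at any stage, because turning a vertex into a seed never reduces the supports of the others. In the lower layers we attach $r+1$ paths to each seed. Using several clusters per seed, rather than one as in Refs.~\cite{CFKR,FKR}, is what matches the constant in Lemma~\ref{lem:lowL}.

\begin{lemma}[Lower layers]\label{lem:lowU}
Fix $Y$. Let $(\ln D)^{-2}\le a,\sigma\le1$ and $a<b\le Y$, with $d=\sigma D$ an even integer. Take three independent random $d$-regular graphs and, independently of them, a set $A$ of size $auN$. Whp, in their union, $A$ can be extended to size $buN$ by adding one ordinary layer above $A$ and at most
\begin{equation}\label{eq:cost}
(1+o(1))\,b\Bigl[(r-1)\ln\frac1a+r\ln\frac1\sigma+C\Bigr]\frac{uN}{\ln(1/u)}
\end{equation}
new seeds. The constant $C$ and the $o(1)$ term are uniform in $a,b,\sigma$.
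\end{lemma}

\begin{proof}
Put
\[
\mu=\frac{\sigma^ra^{r-1}}{2(r-1)!},\qquad \theta=(u\ln D)^{1/(r+1)},\qquad \ell=\Bigl\lfloor\frac{\ln(1/\theta)}{\ln(8/\mu)}\Bigr\rfloor .
\]
Then $\mu\le1/2$ and $\ln(8/\mu)=O(\ln\ln D)$. Hence $\ell\to\infty$ and $(r+1)\ell=(1-o(1))\ln(1/u)/\ln(8/\mu)$. We apply (F2) to the three graphs in turn.

In the first graph, the vertices outside $A$ with at least $r-1$ neighbors in $A$ have density $(1+o(1))(dau)^{r-1}/(r-1)!=(2+o(1))\mu/d$. Choose a set $W$ of them with density $w=\mu/d$.

In the subgraph of the second graph induced by $W$, consider the components that are paths on $\ell$ vertices. Their limiting number, divided by $N$, is at least
\[
\tfrac12\,w\,\bigl((d-1)w\bigr)^{\ell-1}(1-w)^{d\ell}\ge(\mu/4)^\ell/d>\theta/d .
\]
Select $\theta N/d$ such paths, and let $P$ contain one endpoint of each.

In the third graph, call a vertex \emph{heavy} if it has at least $r+1$ neighbors in $P$. A \emph{hub} is a vertex outside $A\cup W$ with exactly $r+1$ neighbors in $P$, none of which has another heavy neighbor. Without the last condition these vertices have density $(1-o(1))\theta^{r+1}/(r+1)!$. The last condition fails with conditional probability at most
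\[
(r+1)d\,\theta^r\le(r+1)D^{-1/(r^2-1)}\ln D=o(1).
\]
So the hubs have density $\Omega(u\ln D)>Yu$, and different hubs meet different endpoints.

Make a hub a seed, put its $r+1$ paths in the new layer, and direct them away from the hub. Each path vertex is supported by $r-1$ vertices of $A$ and by its predecessor or the hub. Repeat until the total size reaches $buN$. This takes at most $buN/((r+1)\ell)$ hubs, which gives \eqref{eq:cost}.
\end{proof}

\begin{lemma}[Second-highest layer]\label{lem:secondU}
Fix $y>y_r$. There are $\gamma>0$ and $c>c_r$ with the following property. Let $G_0,G_1$ be independent random regular graphs of degrees $D_0=D-2D_1$ and $D_1=2\lfloor\gamma D/2\rfloor$. Let $A$ be a set of size $yuN$ chosen independently of them. Whp $G_0\cup G_1$ contains a path on $cN/D$ vertices outside $A$, each with at least $r-1$ neighbors in $A$. For $y>\tilde y_r$ the same holds with a tree in place of the path.
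\end{lemma}

\begin{proof}
Choose $\gamma$ so small that $\lambda=(1-2\gamma)^ry^{r-1}/(r-1)!$ exceeds $\lambda_r$, or $\tilde\lambda_r$ in the tree case. Let $W$ be the set of vertices outside $A$ with at least $r-1$ $G_0$-neighbors in $A$. By (F2), whp $n=|W|\ge\lambda N/D$.

Consider the colored tree of (F2), conditioned on its root lying in $W$. A vertex of $W$ has $D_0-O(1)$ children outside $A$, with probability $1-o(1)$. Each of them lies in $W$ independently, with probability
\[
\mathbb P\bigl(\mathrm{Bin}(D_0-1,yu)\ge r-1\bigr)=(\lambda+o(1))/D_0 .
\]
The local limit of $G_0[W]$ therefore tends to $\mathcal T_\lambda$ as $D\to\infty$.

We join long pieces of $G_0[W]$ by the standard sprinkling method. In the configuration model for $G_1$, two given disjoint sets of size $t\ge\alpha n$ have no edge between them with probability at most
\begin{equation}\label{eq:sprinkle}
(1-t/N)^{D_1t/2}\le e^{-\gamma\lambda\alpha^2n/3}.
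\end{equation}
Fix a small rational $\delta>0$, and then a large integer $m$ with $\delta m$ an integer.

\emph{The path.} Write $\varphi=\varphi(\lambda)$ and $M=m^2$. By Lemma~\ref{lem:local}, for large $D$ we have whp $\Phi_M(G_0[W])\ge(\varphi-\delta)n$. An optimal subgraph covers at least this many vertices and has at most $n/M$ ends. Few cycles are shorter than $M$, so it has at most $2n/M$ nontrivial components. Cut them into $k$ disjoint segments of $m$ vertices each. At most $2n/m$ vertices are lost, so $(\varphi-2\delta)n\le km\le n$.

Draw an arc from one segment to another if $G_1$ joins the last $\delta m$ vertices of the former to the first $\delta m$ vertices of the latter. Apply \eqref{eq:sprinkle} with $\alpha=\delta^2\varphi/2$ and take a union bound over at most $4^{n/m}$ pairs of families of segments. For large $m$, whp there is an arc from any family of $\delta k$ segments to any disjoint such family.

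As in Ref.~\cite{BKS}, run depth-first search on the segments until the finished and unvisited ones are equally numerous. No arc leads from the former to the latter, so the stack is a directed path through at least $(1-2\delta)k$ segments. Joining them gives a path on at least $(1-2\delta)^2(\varphi-2\delta)n$ vertices. By \eqref{eq:cross}, for small $\delta$ this exceeds $cN/D$ for some $c>c_r$.

\emph{The tree.} The components of $G_0[W]$ with at least $m$ vertices cover whp at least $(\zeta(\lambda)-\delta)n$ vertices. They have at most $2^{n/m}$ bipartitions. By \eqref{eq:sprinkle}, whp $G_1$ crosses every bipartition with at least $\delta n$ vertices on each side. So all but $2\delta n$ of these vertices become connected. Since $\lambda\zeta(\lambda)>c_r$, a spanning tree is large enough.

In both cases we remove leaves until the size is $cN/D$.
\end{proof}

\begin{lemma}[Highest layer]\label{lem:topU}
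Fix $c>c_r$. Whp $G$ has a set $B$ of at most $2e^{-D/18}N$ vertices with the following property. For every $U$ with $cN/D\le|U|\le2cN/D$, the set $Q=V\setminus(U\cup B)$ can be made one ordinary layer above $U\cup B$.
\end{lemma}

\begin{proof}
Fix $0<\delta\le1/(8r)$ with $g(c)\le1-3\delta$. Orient the edges of $G$ independently at random, and let $B$ be the set of vertices of in-degree less than $D/3$. By the inequalities of Hoeffding and Markov, $B$ obeys the stated bound with probability at least $1/2$.

By (F4), any two sets $A,A'$ of size at least $\delta N$ are joined by at least $\delta^2DN/4$ edges. Except with probability $4^N2^{-\delta^2DN/4}$, every such pair has an edge directed from $A'$ to $A$. Fix an orientation with both properties.

Each $v\in Q$ needs $(r-d_{U\cup B}(v))^+$ drivers. By Lemma~\ref{lem:counts}(i), the total demand is at most $(1-2\delta)N$. We choose the drivers among in-neighbors in $Q$, all distinct, by Hall's theorem. Let $A\subseteq Q$ be a nonempty set of vertices with positive demand, and let $A'$ be its set of in-neighbors in $Q$. Each vertex of $A$ has at least $D/3-r\ge D/4$ in-neighbors in $Q$.

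If $|A|\le\delta N$, then $|A'|\ge r|A|$. Otherwise (F4) would give $D/4\le r\delta D+2\sqrt{rD}$, which is false for large $D$. If $|A|>\delta N$, then fewer than $\delta N$ vertices send no edge into $A$, so $|A'|\ge(1-\delta)N-|U\cup B|\ge(1-2\delta)N$.

Hall's condition holds in both cases. Each vertex drives at most one other, and no edge is used in both directions because the orientation is fixed.
\end{proof}

\subsection{Completion of the proofs}\label{app:finish}

\begin{proof}[Proof of the upper bounds in Theorem~\ref{thm:main}]
For $H=1$, take as seeds any $cN/D$ vertices, with $c>c_r$, together with the set $B$ of Lemma~\ref{lem:topU}.

Let $2\le H\le\log^*D+1$ and $h=H-2$. Fix $y>y_r$, or $y>\tilde y_r$ in the free case, and take $\gamma,c$ from Lemma~\ref{lem:secondU}. By (F3) we may build the first $H-1$ layers in a union of independent random regular graphs. These are $G_0$, $G_1$, three graphs of degree
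\[
\sigma_iD=2\lfloor\gamma\,2^{i-h}D/16\rfloor
\]
for each $1\le i\le h$, and an unused graph that takes up the remaining degree.

Set $b_h=y$, and $b_i=2^{i-h}/L_{i+1}$ for $0\le i<h$. Start with a fixed set of $b_0uN$ seeds. For $i=1,\dots,h$, apply Lemma~\ref{lem:lowU} with $(a,b,\sigma)=(b_{i-1},b_i,\sigma_i)$. Its hypotheses hold because $2^h\le2^{\log^*D}=o(\ln D)$. This produces a set $A$ of size $yuN$ that is independent of $G_0$ and $G_1$.

For layer $H-1$, make one endpoint of the path (or one vertex of the tree) of Lemma~\ref{lem:secondU} a seed, and direct the rest away from it. Lemma~\ref{lem:topU}, applied in $G$, supplies layer $H$. These two steps add at most $1+2e^{-D/18}N$ seeds, which is negligible compared with $uN/\ln D$. For $h=0$ this proves the upper bound in \eqref{eq:two}.

For $h\ge1$, count seeds in units of $uN/\ln(1/u)$. The initial seeds cost at most $1$. By \eqref{eq:cost}, stage $i$ costs at most
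\[
(1+o(1))\,b_i\bigl[(r-1)L_{i+1}+O(h-i+1)\bigr].
\]
For $i<h$ this is $O\bigl((h-i+1)2^{i-h}\bigr)$, and these terms have a bounded sum. Therefore
\begin{equation}\label{eq:upper}
\rho_H\le\bigl[(1+o(1))(r-1)\,y\,L_{H-1}+O(1)\bigr]\frac u{\ln(1/u)}
\end{equation}
uniformly in $H$, and likewise for $\tilde\rho_H$. Since layers may be empty, \eqref{eq:upper} extends to all $H>\log^*D+1$, where $L_{H-1}=1$. Taking $y$ close to $y_r$ (or $\tilde y_r$) and $L_{H-1}$ large gives the upper bound in \eqref{eq:three}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ratio}]
Both $\rho_H$ and $\tilde\rho_H$ have order $uL_{H-1}/L_1$, uniformly in $H\ge2$. The upper bound follows from \eqref{eq:two} and \eqref{eq:upper}. The lower bound follows from Theorem~\ref{thm:main} with $\eta=1/2$ when $L_{H-1}$ is large, and from the first assertion of Lemma~\ref{lem:lowL} otherwise.

That assertion also bounds $\rho_\opt=\tau_N$ from below. For the upper bound on $\rho_\opt$, take $H=\log^*D+1$ and add one seed on each cycle of arrows.
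\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:time}]
Without arrows, $|U_{t+1}|\le|U_t|+Z_r(U_t)$. Suppose $a_t\le z$ with $z\ge\ln D$. If $zu\le1$, enlarge $U_t$ to size $zuN$ and apply Lemma~\ref{lem:counts}(ii). This gives
\[
a_{t+1}\le z+2z^r+Cz\ln D\le C'z^r ,
\]
a bound that is trivial if $zu>1$. Hence $C'a_{t+1}\le(C'z)^r$, and by induction
\[
1/u=a_T\le\bigl(C'\max\{a_0,\ln D\}\bigr)^{r^T}.
\]
In the stated range of $T$ we have $u^{-r^{-T}}\ge(\ln D)^{r/(r-1)}>C'\ln D$. Therefore $a_0\ge u^{-r^{-T}}/C'$.
\end{proof}

\end{document}
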